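\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Exponential Lower Bounds for the Knapsack Problem under Models with Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alekhnovich et al. introduced the BT model of backtracking and simple dynamic
programming, and Li et al. showed that adaptive BT algorithms for Knapsack need
about $2^{0.66n}$ partial solutions. This exceeds the running time of
meet-in-the-middle and of the representation technique. Those algorithms join
tables of partial solutions, an operation that BT lacks. In this paper we prove
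unconditional bounds in three models with joins, for the problem of filling a
knapsack exactly.
(1) If $2^{o(n)}$ fully adaptive BT trees may be followed by any number of
disjoint joins, then the optimal worst-case expected number of states
(cardinality-weight pairs) of a randomized algorithm is $(5/4)^{n+o(n)}$.
(2) If choices may cancel, and every record is built from at most $K$ integer
vectors with entries bounded by $B$, where $K^2\log(2B)=o(n)$, then
$(5/4)^{n/2-o(n)}$ records are needed on random $n$-bit weights.
(3) Suppose an algorithm splits a uniform target modulo $2^n$ at random, builds
two lists separately, and examines all matching pairs. To succeed with
probability $2^{-o(n)}$ it needs expected time $\Omega(2^{0.2146n})$, whatever
digits and number of levels it uses. The algorithm of Bonnetain et al., which
has this form, runs in heuristic time $2^{0.283n}$.
\end{abstract}

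\section{Introduction}

Exponential lower bounds for NP-complete problems are known only under
restricted models of algorithms, and the value of such a bound depends on which
algorithms the model contains. The BT model \cite{ABBIMP} contains greedy
algorithms, backtracking and item-by-item dynamic programming. For Knapsack
under adaptive BT, the exponent $0.5$ of \cite{ABBIMP} was raised to
$2/3-\epsilon$ by Li, Liu, Peng, Sun and Zhu \cite{LLPSZ}, and to
$0.694-\epsilon$ by Li and Liu \cite{LL}.

By passing $0.5$, the bound of \cite{LLPSZ} shows that the model misses the best
algorithms for the problem. Horowitz and Sahni \cite{HS} solve Knapsack in time
about $2^{n/2}$ by joining two tables. For filling a knapsack exactly with random
weights, the representation technique of Howgrave-Graham and Joux \cite{HGJ}
uses a tree of joins and has heuristic exponent $0.337$. Becker, Coron and Joux
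\cite{BCJ} reached $0.291$ by allowing the digit $-1$, so that a choice can be
cancelled later. Bonnetain, Bricout, Schrottenloher and Shen \cite{BBSS} reached
$0.283$ with the digits $-1,0,1,2$. They expect diminishing gains from further
digits and levels, and note that optimality is not formally proved even for a
fixed design \cite[Remarks 2--4]{BBSS}.

In this paper we prove exponential lower bounds for algorithms with joins. The
table gives the exponents to base $2$; the models are defined in Section 2.

\begin{center}\small
\begin{tabular}{llll}
\hline
Model & Quantity counted & Lower & Upper\\
\hline
BT with joins (Thm.~\ref{main}) & states & $0.3219\ldots$ & $0.3219\ldots$\\
Signed joins (Thm.~\ref{signed}) & records & $0.1609\ldots$ & $0.283$, heuristic \cite{BBSS}\\
Random split (Thm.~\ref{split}) & entries and matches & $0.2146\ldots$ & $0.228$\\
\hline
\end{tabular}
\end{center}

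The first row concerns worst-case instances, the second random weights, and the
third a random target. As in BT, computation is free in these models, so our
upper bounds are not running times. To our knowledge, Theorem~\ref{split} is the
first exponential lower bound for the representation technique that holds for
all digit sets and all depths. The proof of Theorem~\ref{main} also gives
$2^{n-o(n)}$ for fully adaptive BT without joins.

Earlier extensions of BT add memoization \cite{BDI} or free branching
\cite{DEIB}, and Jukna \cite{J} gives lower bounds for incremental dynamic
programming. All three build a solution one item at a time. Worst-case time
$O(2^{0.49n})$ for exact filling has recently been announced \cite{O}; we do not
claim that this algorithm lies in our models.

\section{A Look at Models with Joins}

Write $[m]=\{1,\dots,m\}$, let $\log$ have base $2$, and let $H$ be the binary
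entropy. An instance has positive integer weights $a=(a_1,\dots,a_n)$ and a
volume $N\ge1$. Put $a(Q)=\sum_{i\in Q}a_i$. A \emph{solution} is a set $S$ with
$a(S)=N$, or its characteristic vector. A randomized algorithm is a distribution
over deterministic ones. In the first two models, an algorithm may depend on $n$
and $N$ in any way.

\subsection{Description of the models}

\step{BT with joins.}
The data items are the pairs $(i,a_i)$. A node of a fully adaptive BT tree is a
sequence of data items, each marked accepted or rejected. The root is the empty
sequence. At a node, the algorithm orders all possible data items, as a function
of that node. It then reads the first item of the instance that the node has not
yet read. As a function of the node and this item, it creates a child for none,
one or both of the two choices.

A \emph{join-BT algorithm with $t$ trees} builds a finite sequence of tables of
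\emph{records}. The first $t$ tables are the node sets of $t$ fully adaptive BT
trees. Each later table has two earlier tables as operands, fixed in advance, and
is built as follows.
\begin{itemize}
\item Its \emph{candidates} are the pairs of records, one from each operand,
that have read disjoint sets of items. A pair reads and accepts whatever its two
parts read and accept.
\item The \emph{state} of a record or candidate with accepted set $Q$ is
$(|Q|,a(Q))$. The \emph{multiplicity} of a candidate is the number of different
accepted sets among the candidates of this table that share its state.
\item A \emph{filter} decides which candidates become records. It is an arbitrary
function of the candidate, with its whole history, and of its multiplicity.
\end{itemize}
The algorithm succeeds if the accepted set of some record is a solution. Its
\emph{cost} is the number of different states of its records. Thus records with
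the same state are paid for once, as in dynamic programming, and discarded
candidates are free. A lower bound on the cost is also one on the number of
records. Meet-in-the-middle uses two trees and one join. The merging tree of
\cite{HGJ} is also in this model.

\step{Signed joins.}
If choices can be undone, then a record that has seen all the weights can be
repaired into a solution. So a model with cancellation must limit what one
record sees.

A \emph{signed join algorithm} has integer parameters $K,B\ge1$. Each initial
table is given by a fixed set of vectors $u\in\{-B,\dots,B\}^n$, and holds the
records $(u,\ip au)$, of length one. Each later table has two earlier tables as
operands, fixed in advance. It holds those concatenations of one record from each
operand that have length at most $K$ and pass a filter. The filter is an
arbitrary function of the two records. The \emph{size} is the total number of
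records. The algorithm succeeds if a solution lies in the rational span of the
vectors of some record.

A merging tree of depth $d$ is the case $K=2^d$, when each list entry is stored
with the leaf vectors that it came from. An entry obtained in several ways is
then counted several times. The tree of \cite{BBSS} has $K=16$ and $B=2$.

\step{Random split.}
Here weights and target are taken modulo an integer $G$, and $N$ is uniform in
$\mathbb Z_G$. A \emph{split algorithm} chooses a divisor $M$ of $G$ without
looking at $N$, and draws a uniform $r\in\mathbb Z_M$. One procedure gets $(a,r)$
and lists finitely many vectors $y\in\mathbb Z^n$ with $\ip ay\equiv r\pmod M$.
Another gets $(a,(N-r)\bmod M)$ and lists finitely many $z\in\mathbb Z^n$ with
$\ip az\equiv N-r\pmod M$. The procedures have unlimited computing power, and
may share coins that are independent of $(N,r)$. A pair $(y,z)$ from the two
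lists is a \emph{match} if $\ip a{y+z}\equiv N\pmod G$. The algorithm examines
all matches, and succeeds if one of them has $y+z\in\{0,1\}^n$.

This is the top level of the representation technique. All lower levels are
hidden inside the two procedures, and nothing is assumed about them.

\subsection{Lower bound strategies}

The solver-adversary game used in \cite{LLPSZ,LL} needs all partial solutions to
have seen the same items, which fails here. We use a random instance instead, as
\cite{ABBIMP} does for SAT. In the history of a solution we locate records that
are large but do not yet know that they are useful. The algorithm must keep many
useless records of the same kind. The choice of a middle-sized part is a standard
device in circuit complexity; see \cite{R} for its use on random inputs.

We often use the following fact.

\medskip\noindent\textbf{Fact.} \emph{If $a$ is uniform on a product of $n$ sets
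of $m$ integers each, then $d$ linear equations with linearly independent
coefficient vectors all hold with probability at most $m^{-d}$.}\medskip

Indeed, the equations determine some $d$ coordinates from the others.

\section{Bounds for Knapsack with joins}

\noindent\textbf{Simple Knapsack Problem}

\noindent Input: weights $a_1,\dots,a_n$ and a volume $N$.

\noindent Output: a set $S$ maximizing $a(S)$ subject to $a(S)\le N$.

\medskip\noindent\textbf{Exact Knapsack Problem (Subset Sum)}

\noindent Input: the same.

\noindent Output: a set $S$ with $a(S)=N$, if there is one.

\medskip
An algorithm for the first problem solves the second. So Theorems~\ref{main}(a)
and~\ref{signed} apply to both. Our upper bounds are for the exact problem.

\subsection{Tight bound for BT with joins}

The best explicit exponent that we know in the literature on BT is the
following. For fully adaptive algorithms, \cite{ABBIMP} obtains $2^{\Omega(n)}$
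by a reduction from SAT. We use neither result.

\begin{theorem}[\cite{LL}]
For every $\epsilon>0$, an adaptive BT algorithm for Simple Knapsack has width
$\Omega(2^{(0.694-\epsilon)n}/\sqrt n)$.
\end{theorem}

With joins we determine the exponent exactly.

\begin{theorem}\label{main}
Let $n$ be sufficiently large.

(a) Let $t=2^{o(n)}$. There is a volume $N$ with the following property. If a
randomized join-BT algorithm with $t$ trees succeeds with probability at least
$1/2$ on every solvable instance $a\in[4^n]^n$, then its expected cost on a
uniform $a\in[4^n]^n$ is at least $(5/4)^{n-o(n)}$.

(b) For every $N$ there is a randomized join-BT algorithm with $n$ trees that has
expected cost at most $(5/4)^{n+o(n)}$ on every instance, and succeeds with
probability at least $1/2$ on every solvable instance.
\end{theorem}

\noindent\textbf{Proof of (a):}
Put $M=4^n$ and $s=\lfloor2n/5\rfloor$. Probabilities without a subscript refer
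to a uniform $a\in[M]^n$. We first consider a deterministic algorithm, with
expected cost $L$.

\step{Step 1. Planting a solution.}
Let $N$ be a most likely value of the sum of $s$ weights. It has probability at
least $1/(nM)$. For an $s$-set $S$, let $\Pr_S$ be probability conditioned on
$a(S)=N$. For every event $E$,
\begin{equation}\label{plant}
\Pr\nolimits_S[E]\le nM\cdot\Pr[E\text{ and }a(S)=N].
\end{equation}
Call $a$ \emph{generic} if its subset sums are distinct. Otherwise
$\ip a\lambda=0$ for some nonzero $\lambda\in\{-1,0,1\}^n$. The weights are
positive, so $\lambda$ is not parallel to the characteristic vector of $S$. By
(\ref{plant}) and the Fact,
\[
\Pr\nolimits_S[a\text{ is not generic}]\le nM\,3^nM^{-2}=o(1).
\]
On a generic instance every multiplicity is $1$, and different accepted sets
have different states.

\step{Step 2. What the orderings reveal.}
Put $g=\lceil\sqrt{n\log(24nt)}\,\rceil=o(n)$ and $\delta=2^{-g}$. A record $R$
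is assembled from BT nodes that have read disjoint sets of items. For an index
$j$ not read by $R$, let $U_j(R)$ be the set of $w\in[M]$ such that, at every
reading step of each of these nodes, $(j,w)$ is ordered after the item that was
read. Then $a_j\in U_j(R)$.

Call $R$ \emph{correct} if it accepts only items in $S$ and rejects only items
outside $S$. Call it \emph{informed} if it is correct, it leaves at least $g$
indices of $S$ unread, and $|U_j(R)|<\delta M$ for every unread $j\in S$.

The \emph{pattern} of $R$ lists, for each of its nonempty BT nodes, the tree and
the sequence of indices read. At most $n$ indices are read. Each one either
continues a node or starts a node of one of the $t$ trees. So there are at most
$(n(t+1)+1)^n\le(3nt)^n$ patterns.

Fix a pattern and the weights that it reads. For a correct record, $S$ fixes the
choices, so all the sets $U_j(R)$ are determined. The unread weights are still
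independent and uniform. Hence an informed record with this pattern exists with
probability at most $\delta^g\le(24nt)^{-n}$. By (\ref{plant}),
\[
\Pr\nolimits_S[\text{some record is informed}]
\le n4^n(3nt)^n(24nt)^{-n}=o(1).
\]

\step{Step 3. Removing the solution.}
Let $q(Q)$ be the probability that $a$ is generic and some record has accepted
set $Q$. Then $\sum_Qq(Q)\le L$.

For $Q\subset S$ and $j\in S\setminus Q$, let $E(Q,j)$ be the set of generic $a$
with $a(S)=N$ on which some record $R$ has accepted set $Q$, does not read $j$,
and has $|U_j(R)|\ge\delta M$. Take such $a$ and $R$, and replace $a_j$ by a value
$w\in U_j(R)$. At most $3^n\le\delta M/2$ values of $w$ destroy genericity. For
each other value, $R$ is still a record: its BT nodes are unchanged, and every
filter in its history sees the same candidate with multiplicity $1$.

The new instance determines both $w$ and $a$, because $a_j$ is recovered from
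$a(S)=N$. Hence $|E(Q,j)|\cdot\delta M/2\le q(Q)M^n$, and (\ref{plant}) gives
\begin{equation}\label{resample}
\Pr\nolimits_S[E(Q,j)]\le 2n\,q(Q)/\delta .
\end{equation}

\step{Step 4. A middle-sized record.}
Put $k=\lfloor(s-g)/2\rfloor$. Suppose that $a(S)=N$, that $a$ is generic, that no
record is informed, and that the algorithm succeeds. The successful record has
accepted set $S$, so it is correct.

Starting from it, pass to one part of a pair, or to the parent of a BT node, as
long as this leaves more than $k$ accepted items. We stop at a correct record
whose accepted set $Q$ satisfies $k<|Q|\le2k\le s-g$. This record has read no
index of $S\setminus Q$ and is not informed. So $a\in E(Q,j)$ for some $j$.

Now let $S$ be a uniform $s$-set. A fixed set of more than $k$ indices lies in
$S$ with probability at most $\binom sk/\binom nk$. By (\ref{resample}), the
probability of success on the planted instance is at most
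\[
o(1)+\frac{2n^2}{\delta}\,L\,\binom sk\Big/\binom nk .
\]
This bound is linear in $L$, so it holds for randomized algorithms too. Their
success probability is at least $1/2$, and
\[
\binom nk\Big/\binom sk=2^{(H(1/5)-2/5)n-o(n)}=(5/4)^{n-o(n)}.
\]
This proves (a).\done

Steps 1--3 also hold for $s=\lfloor n/2\rfloor$. Step 4 then gives the exponent
$H(1/4)-1/2\approx0.3113$ for algorithms that only need to find solutions of this
cardinality. That is the exponent of the lists in \cite{HGJ}, so those lists
cannot be made exponentially smaller within join-BT. The same choice of $s$
answers the question of \cite{LLPSZ} on exact algorithms, up to a factor
$2^{o(n)}$.

\begin{corollary}
A fully adaptive BT algorithm for Simple Knapsack has width $2^{n-o(n)}$.
\end{corollary}

\noindent\textbf{Proof:} Take $s=\lfloor n/2\rfloor$. In Step 4, use a node on
the successful path with exactly $s-g$ accepted items. This gives
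$L\ge2^{-o(n)}\binom n{s-g}/\binom sg=2^{n-o(n)}$, and the tree has at most $n+1$
levels.\done

For part (b) we follow the merging tree of \cite{HGJ}. The obstacle in the worst
case is that a solution may have few distinct subset sums, as discussed in
\cite{AKKN}. We overcome it by keeping each state with probability proportional
to its multiplicity.

\medskip\noindent\textbf{Proof of Theorem \ref{main}(b):}

\step{Step 1. The algorithm.}
Tree $i$ consists of the root and one node that accepts item $i$. Join these
tables in turn, discarding sets of more than $n/20$ items. The resulting table
$T$ contains all sets of at most $n/20$ items. So far the cost is at most
$2^{H(1/20)n}\le(5/4)^n$.

Take a complete binary tree of height $4$. Each leaf joins $T$ with itself, and
each inner vertex joins the tables of its children. Choose $\theta$ uniformly in
$\mathbb R/\mathbb Z$, and give each vertex $v$ a \emph{phase}
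$r_v\in\mathbb R/\mathbb Z$. The root has phase $\theta N$. The left child of $v$
gets a fresh uniform phase $r'$, and the right child gets $r_v-r'$.

Let $\|\cdot\|$ be the distance to the nearest integer, and put
$\Lambda=2^{3n^{2/3}}$. The root keeps the candidates of weight $N$. Any other
vertex $v$ keeps a candidate with state $(k,w)$ and multiplicity $\mu$ if and
only if
\begin{equation}\label{filter}
\|r_v-\theta w\|\le\Lambda\,\mu\,4^{-k}.
\end{equation}

\step{Step 2. The cost.}
Let $\mu(k,w)$ be the number of all $k$-sets of weight $w$. It bounds the
multiplicity of every candidate with this state. Except at the root, $r_v$ is
uniform and independent of $\theta$. So the expected number of states kept at $v$
is at most
\[
\sum_{k,w}2\Lambda\,\mu(k,w)4^{-k}=2\Lambda\sum_k\binom nk4^{-k}=2\Lambda(5/4)^n .
\]
There are $30$ such vertices, and the root keeps at most $n$ states.

\step{Step 3. Popular subset sums.}
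For $X\subseteq[n]$ and $0<\epsilon<1$, let $\nu_\epsilon(X)$ be the least size of
a set of integers that contains $a(Y)$ with probability at least $\epsilon$, where
$Y$ is a uniform subset of $X$. Conditioning on the part of $Y$ outside $X'$ shows
that
\begin{equation}\label{mono}
\nu_\epsilon(X')\le\nu_\epsilon(X)\qquad\text{for }X'\subseteq X.
\end{equation}

Fix a constant $\epsilon$, and let $\pi_1\ge\pi_2\ge\cdots$ be the probabilities of
the values of $a(Y)$. Those of rank $\nu_{\epsilon/2}(X),\dots,\nu_\epsilon(X)$ sum
to at least $\epsilon/2$. Since $\sum_{D\le2^n}1/D\le n+1$, there is $D$ with
\begin{equation}\label{rank}
\nu_{\epsilon/2}(X)\le D\le\nu_\epsilon(X),\qquad
\pi_D\ge\frac{\epsilon}{2(n+1)D}.
\end{equation}

Call $Y$ \emph{balanced} if its size is within $n^{2/3}$ of $|X|/2$. By
Hoeffding's inequality, $Y$ is unbalanced with probability at most
$2e^{-2n^{1/3}}<\epsilon/(8(n+1))$. So at least half of the $D$ most likely values
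receive at least half of their probability from balanced sets. Let $\mathcal W$
be the set of these values; thus $D/2\le|\mathcal W|\le D$. For $w\in\mathcal W$,
take the most frequent size among the balanced subsets of weight $w$. This gives
a family $\mathcal Y_w$ of balanced subsets of $X$, all with the same state, such
that for large $n$
\begin{equation}\label{family}
|\mathcal Y_w|\ge2^{|X|}/(n^3D).
\end{equation}

\step{Step 4. The solution survives.}
Say that $X$ \emph{appears} at $v$ if it is the accepted set of a candidate at
$v$. We prove the following claim by induction on $h=0,\dots,4$.

\medskip\noindent\emph{Fix constants $\epsilon,\eta\in(0,1)$ and $c\ge0$, and let
$n$ be large. Let $v$ have height $h$, let $|X|\le2^hn/16+(4-h)n^{2/3}$, and let
$\xi$ be a fixed offset with $\|\xi\|\le c/\nu_\epsilon(X)$. Run the subtree of $v$
with $\theta$ uniform and $r_v=\theta a(X)+\xi$. Then $X$ appears at $v$ with
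probability at least $1-\eta$.}\medskip

For $h=0$, the set $X$ is a disjoint union of two sets in $T$, so it always
appears.

For $h>0$, take $D$, $\mathcal W$ and $\mathcal Y_w$ from Step 3. Put $c'=2/\eta$,
and let $r'$ be the phase of the left child. Say that $w\in\mathcal W$ is
\emph{hit} if $\|r'-\theta w\|\le c'/D$. The points $r'-\theta w$ are uniform and
pairwise independent. The expected number of hits is at most $2c'$. Either every
$w$ is always hit, or this expectation is at least $c'$. By Chebyshev's
inequality, there is no hit with probability at most $1/c'=\eta/2$.

Fix $w$, and condition on a value $\xi'=r'-\theta w$ that makes it a hit. Then
$\theta$ is still uniform. For every $Y\in\mathcal Y_w$, the two children have
phases
\[
\theta a(Y)+\xi'\qquad\text{and}\qquad\theta a(X\setminus Y)+\xi-\xi' .
\]
By (\ref{rank}), both offsets have norm at most $(c+c')/D$. By (\ref{mono}) and
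(\ref{rank}), $D$ is at least $\nu_{\epsilon/2}(Y)$ and at least
$\nu_{\epsilon/2}(X\setminus Y)$. Both sets are balanced, so they obey the size
bound for $h-1$. Apply the induction hypothesis with the constants $\epsilon/2$,
$\eta'=\eta/(16c')$ and $c+c'$.

Say that $Y$ \emph{fails} unless $Y$ appears at the left child and $X\setminus Y$
at the right child. Each $Y$ fails with probability at most $2\eta'$. By Markov's
inequality, more than half of $\mathcal Y_w$ fails with probability at most
$4\eta'$. Summing over $w$, this happens for some hit $w$ with probability at most
$2c'\cdot4\eta'=\eta/2$.

So with probability at least $1-\eta$ there is a hit $w$ for which at least half
of $\mathcal Y_w$ does not fail. Let $Y$ be in this half. The candidates for $Y$
and for $X\setminus Y$ have multiplicity $\mu\ge|\mathcal Y_w|/2$ and cardinality
$k\le|X|/2+n^{2/3}$. By (\ref{family}),
\[
\Lambda\mu4^{-k}\ge\frac{2^{n^{2/3}}}{2n^3D}\ge\frac{c+c'}D .
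\]
Both candidates pass (\ref{filter}), so $X$ appears at $v$. This proves the claim.

Finally, apply the claim at the root to a solution $X$, with $\xi=0$ and
$\eta=1/2$.\done

\subsection{Lower bound for signed joins}

With cancellation, a summand of a solution can be almost independent of the
solution, so the counting in Theorem~\ref{main}(a) fails. We replace it by a
bound on how often two sets of vectors can add up to a point of the cube.

The exponents in the next lemma are those of a case of Young's convolution
inequality, whose sharp form on $\mathbb R^n$ is due to Beckner \cite{B}. Related
inequalities for the cube, also proved by induction on the dimension, are in
\cite{KT,GMRSZ}. Put $\kappa=(64/25)^{1/3}$.

\begin{lemma}\label{cube}
For finitely supported $f,g:\mathbb Q^n\to[0,\infty)$,
\[
\sum_{y+z\in\{0,1\}^n}\big(f(y)g(z)\big)^{2/3}
\le\kappa^n\Big(\sum f\Big)^{2/3}\Big(\sum g\Big)^{2/3}.
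\]
\end{lemma}

\noindent\textbf{Proof:}

\step{Step 1. Reduction to one function of one variable.}
It suffices to treat $n=1$. For larger $n$, fix the last coordinates of $y$ and
$z$ and apply the case $n-1$. Then apply the case $n=1$ to the marginals of $f$
and $g$ on the last coordinate.

For $n=1$, by H\"older's inequality it suffices to show that
\[
\sum_y\big(f(y)^{2/3}+f(y+1)^{2/3}\big)^3\le2.56\Big(\sum f\Big)^2 .
\]
Put $\Phi(b,c)=3b^{4/3}c^{2/3}+3b^{2/3}c^{4/3}$. After expansion, the goal is
\begin{equation}\label{goal}
\sum_y\Phi(f(y),f(y+1))\le0.56\sum_yf(y)^2+5.12\sum_{y<y'}f(y)f(y').
\end{equation}
By translating and scaling we may assume $f(0)=\max f=1$.

\step{Step 2. Polynomial inequalities.}
For $0\le\rho\le1$ put $\varphi(\rho)=3\rho^2+3\rho^4$ and
$\psi(\rho)=\varphi(\rho)-5.12\rho^3-0.5\rho^6$. We claim that
\begin{equation}\label{poly}
\varphi(\rho)\le0.05+10\rho^3,\qquad\psi(\rho)\le0.42,\qquad\psi(\rho)\le0.6\rho .
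\end{equation}
For the first, $\varphi(\rho)-10\rho^3=\rho^2(1-3\rho)(3-\rho)$. This is at most
$0$ for $\rho\ge1/3$, and at most $3\rho^2(1-3\rho)\le4/81$ otherwise.

For the second, we have
\[
1+16\rho^3+\rho^6-3\varphi(\rho)=(1-\rho)^4(1+4\rho+\rho^2)\ge0 .
\]
Hence $\psi(\rho)\le\frac13+\frac{16}{75}\rho^3-\frac16\rho^6
\le\frac13+\frac32(\frac{16}{75})^2<0.42$.

For the third, we have for $\rho>0$
\begin{align*}
0.6-\psi(\rho)/\rho={}&(\rho-0.5)^2\,(0.5\rho^3+0.5\rho^2-2.625\rho+2.37)\\
&+0.02625\rho+0.0075 .
\end{align*}
The cubic factor decreases on $[0,1]$ to the value $0.745$, so it is positive.

Now take $\rho,\rho'\in[0,1]$, and put $u=\min(0.6\rho,0.42)$ and
$u'=\min(0.6\rho',0.42)$. Since $(0.42-u)(0.42-u')\ge0$, we have
$u+u'\le0.42+uu'/0.42$. Therefore
\begin{equation}\label{two}
\psi(\rho)+\psi(\rho')\le0.42+\tfrac67\rho\rho'\le0.56+5.12(\rho\rho')^3 .
\end{equation}
The last step is the AM-GM inequality for $0.07$, $0.07$ and $5.12(\rho\rho')^3$,
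together with $0.07^2\cdot5.12>(2/7)^3$.

\step{Step 3. Summing over edges.}
Call $\{y,y+1\}$ an edge. Apply (\ref{two}) with $\rho^3=f(1)$ and
$\rho'^3=f(-1)$. The two edges at $0$ then contribute to the left side of
(\ref{goal}) at most
\begin{align*}
&0.56f(0)^2+0.5\big(f(1)^2+f(-1)^2\big)\\
&\qquad+5.12\big(f(0)f(1)+f(0)f(-1)+f(1)f(-1)\big).
\end{align*}
For any other edge $\{y,y+1\}$, put $y^*=y$ if $y$ is a negative integer, and
$y^*=y+1$ otherwise. The points $y^*$ are distinct and lie outside $\{0,\pm1\}$.
Let $b\ge c$ be the values of $f$ on this edge; we may assume $b>0$. Then
$\Phi(b,c)=b^2\varphi((c/b)^{1/3})$, so (\ref{poly}) gives
\[
\Phi(b,c)\le0.05b^2+10bc\le0.05(b^2+c^2)+5bc+5f(0)f(y^*).
\]
Add all these bounds. Each square $f(y)^2$ gets coefficient at most $0.56$. Each
product $f(y)f(y')$ with $y<y'$ occurs at most once, with coefficient at most
$5.12$. This proves (\ref{goal}).\done

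\begin{theorem}\label{signed}
Let $K^2\log(2B)=o(n)$, let $N\ge1$ be arbitrary, and let $a$ be uniform in
$[2^n]^n$. A randomized signed join algorithm with parameters $K,B$ and success
probability $p\ge2^{-o(n)}$ has expected size at least $(5/4)^{n/2-o(n)}$.
\end{theorem}

For a suitable $N$ these instances are solvable with probability at least
$1/(3n)$. Indeed, the expected number of ordered pairs of subsets with equal
weight is at most $2^{n+1}$. By the Cauchy--Schwarz and Jensen inequalities, the
expected number of distinct subset sums is at least $2^{n-1}$, and all of them
lie in $[0,n2^n]$. So the theorem also bounds algorithms that work in the worst
case.

\medskip\noindent\textbf{Proof:}
Put $m=\lfloor p2^n/(8n)\rfloor=2^{n-o(n)}$. Fix the coins of the algorithm, and
let $p_0$ and $L$ be its success probability and expected size for these coins.

Call a sequence of pairs $(u,w)$ \emph{admissible} if it is a record on some
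instance, and \emph{true} at $a$ if all its equations $\ip au=w$ hold. Filters see
only records, so the records on $a$ are exactly the admissible sequences true at
$a$. Let $V(R)$ be the span of the vectors of $R$, and $d(R)$ its dimension.

\step{Step 1. The critical join.}
Call $(R_1,R_2,x)$ a \emph{critical triple} if $R_1,R_2$ are admissible with total
length at most $K$, and $x\in\{0,1\}^n$ lies in $V(R_1)+V(R_2)$ but in neither
summand. The triple \emph{occurs} at $a$ if $R_1,R_2$ are true and $\ip ax=N$.

There are at most $L$ initial vectors, and each spans at most one nonzero point
of the cube. So a record of length one succeeds with probability at most
$L2^{-n}$. In every other successful run, splitting a shortest successful record
gives a critical triple that occurs.

Form the matrix whose columns are the vectors of $R_1$, those of $R_2$, and $x$.
The \emph{type} of the triple consists of the two lengths and the kernel of this
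matrix. The kernel is determined by at most $K+1$ rows. So there are at most
$\Gamma/2$ types, where
\[
\Gamma=2K^2(2B+1)^{(K+1)^2}=2^{o(n)} .
\]
For each type fix a kernel vector with last coordinate $-1$. It gives a
decomposition $x=y+z$ with $y\in V(R_1)$ and $z\in V(R_2)$. Put
$W=V(R_1)\cap V(R_2)$. This space can be read off from either record and the
kernel vectors with last coordinate $0$.

Call $(W,y)$ a \emph{mark} of $R_1$, and $(W,z)$ a mark of $R_2$. A mark is
determined by its record, its side and the type. So over all critical triples,
each record has at most $\Gamma$ marks.

\step{Step 2. Passing to a box.}
The Fact bounds the probability of a record from above. We also need a bound from
below. Let $C=\{0,\dots,m-1\}^n$, choose $e\in C$ uniformly and independently of
$a$, and put $\mathcal B=a-e+C$. With probability at least $1-2nm/2^n\ge1-p/4$, the
box $\mathcal B$ lies inside $[2^n]^n$. Given such a box, $a$ is uniform on it.

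Put $\Delta=4(nB)^K=2^{o(n)}$. Call an admissible $R$ \emph{heavy} if it is true on
at least a fraction $m^{-d(R)}/\Delta$ of $\mathcal B$.

Fix $a$ and a record $R$ true at $a$. Let the rows of $U$ be a basis of $V(R)$
chosen among the vectors of $R$. Then $R$ is true at $a-e+e'$ exactly when
$Ue'=Ue$. On $C$, the map $U$ takes at most $(nBm)^{d(R)}$ values. So, over the
choice of $e$, the record $R$ fails to be heavy with probability at most
$(nB)^{d(R)}/\Delta\le1/4$. Hence, if a critical triple occurs at $a$, then with
probability at least $1/2$ one occurs with both records heavy.

\step{Step 3. Counting inside a box.}
Fix a box $\mathcal B\subseteq[2^n]^n$, let $a$ be uniform on it, and let
$L_{\mathcal B}$ be the expected size. A heavy record $R$ with a mark $(W,y)$
prescribes $\ip au$ for all $u\in W$. These equations define an affine subspace
$F$ of codimension $d(F)=\dim W$. We then say that $R$ \emph{belongs} to $(F,y)$.
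Define
\[
f_F(y)=\sum_{R\text{ belongs to }(F,y)}m^{d(F)-d(R)},\qquad\ell_F=\sum_yf_F(y).
\]
By the bound on marks and the definition of heavy records,
\begin{equation}\label{budget}
\sum_Fm^{-d(F)}\ell_F\le\Gamma\sum_{R\text{ heavy}}m^{-d(R)}
\le\Gamma\Delta L_{\mathcal B}.
\end{equation}

If a critical triple with heavy records occurs, its two marks give the same $F$,
since both records are true at $a$. Let $E(F,y,z)$ be the event that such a triple
occurs with subspace $F$ and decomposition $x=y+z$.

We apply the Fact in three ways. The record $R_1$ and the equation $\ip ax=N$ give
$d(R_1)+1$ independent equations, since $x\notin V(R_1)$. Likewise $R_2$ and this
equation give $d(R_2)+1$. The two records together give $d(R_1)+d(R_2)-d(F)$.
Union bounds over $R_1$, over $R_2$, and over pairs yield
\begin{align*}
\Pr[E(F,y,z)]&\le m^{-d(F)}\min\Big\{\frac{f_F(y)}m,\ \frac{f_F(z)}m,\
f_F(y)f_F(z)\Big\}\\
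&\le m^{-d(F)}\,m^{-2/3}\big(f_F(y)f_F(z)\big)^{2/3}.
\end{align*}
The second line is the geometric mean of the three bounds.

Let $E(F)$ be the union of these events over $y+z\in\{0,1\}^n$. Put
\[
L^*=m^{1/2}\kappa^{-3n/4}=\sqrt{m(5/8)^n}=(5/4)^{n/2-o(n)} .
\]
Lemma~\ref{cube} gives $\Pr[E(F)]\le m^{-d(F)}(\ell_F/L^*)^{4/3}$. Also $E(F)$
implies $a\in F$, so $\Pr[E(F)]\le m^{-d(F)}$. Since $\min(1,u^{4/3})\le u$ for
$u\ge0$, inequality (\ref{budget}) gives
\[
\sum_F\Pr[E(F)]\le\sum_Fm^{-d(F)}\frac{\ell_F}{L^*}
\le\frac{\Gamma\Delta L_{\mathcal B}}{L^*}.
\]

Averaging over the box, and using Steps 1 and 2, we obtain
\[
p_0\le L2^{-n}+2\Big(\frac p4+\frac{\Gamma\Delta L}{L^*}\Big).
\]
Now average over the coins. The left side becomes $p$, so the expected size is at
least $\frac p2\,(2^{-n}+2\Gamma\Delta/L^*)^{-1}=(5/4)^{n/2-o(n)}$.\done

\subsection{Lower bound for random splitting}

Theorem~\ref{signed} lets every filter know the target, and does not charge for
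discarded pairs. If the target is split at random and matches are charged,
Lemma~\ref{cube} gives a larger bound, with no limit on depth or digits.

\begin{theorem}\label{split}
(a) Fix any $a\in\mathbb Z_G^n$, and let $N$ be uniform in $\mathbb Z_G$. Suppose a
split algorithm has expected list sizes $L_1,L_2$, expected number of matches $P$,
and success probability $p$. Then
\[
L_1L_2P\ge p^3\,G^2\,(25/64)^n .
\]
The same holds for random $a$ independent of $N$. If $G\ge2^n$ and
$p\ge2^{-o(n)}$, then
\[
\max(L_1,L_2,P)\ge(5/4)^{2n/3-o(n)}=\Omega(2^{0.2146n}).
\]

(b) For $G=2^n$ and independent uniform $a$ and $N$, there is a split algorithm
with $p\ge1/7$ and $L_1,L_2,P=O(2^{0.228n})$.
\end{theorem}

The analyses in \cite{HGJ,BCJ,BBSS} plant a solution, whereas we draw the target
uniformly. For $G=2^n$ and uniform $a$, the count after Theorem~\ref{signed} shows
that a solution still exists with probability at least $1/2$.

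\medskip\noindent\textbf{Proof:}
(a) Fix $a$ and all coins other than $r$. Let $Y$ be the union of the first lists
over all residues, and $Z$ the union of the second lists. A vector can be listed
only for its own residue. So $L_1=|Y|/M$ and $L_2=|Z|/M$.

A pair $(y,z)\in Y\times Z$ is a match exactly when $r\equiv\ip ay\pmod M$ and
$N\equiv\ip a{y+z}\pmod G$. This has probability $1/(MG)$, so $P=|Y||Z|/(MG)$.
Apply Lemma~\ref{cube} to the indicator functions of $Y$ and $Z$:
\[
p\le\frac{\kappa^n(|Y||Z|)^{2/3}}{MG}=\kappa^nG^{-2/3}(L_1L_2P)^{1/3}.
\]
By H\"older's inequality, this bound survives averaging over the coins and over
$a$. Cubing it gives the claim.

(b) Let $k=\lfloor0.228n\rfloor$, and let $M$ be the largest power of two not
exceeding $\binom nk$. Take $Y=\{0,1\}^n$, and let $Z$ consist of the vectors in
$\{-1,0,1\}^n$ with $k$ nonzero entries. Each procedure lists all vectors of its
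set with the required residue. Then $L_2=P\le2^{k+1}$. Also
$L_1=2^n/M=O(2^{0.228n})$, because $H(0.228)>0.774$.

Let $X$ count the successful matches. They correspond to pairs $(y,x)$ of cube
points at Hamming distance $k$ with $\ip ay\equiv r\pmod M$ and
$\ip ax\equiv N\pmod G$. So $\lambda=\mathbb EX=\binom nk/M\ge1$.

Condition on one pair $(y,x)$ being a match. Then $a$ is still uniform, and a pair
$(y',x')$ is a match if and only if
\[
\ip a{x'-x}\equiv0\pmod G\qquad\text{and}\qquad\ip a{y'-y}\equiv0\pmod M .
\]
The pairs with $x'=x$ contribute at most $1+\lambda$ to the conditional expectation
of $X$. For $x'\ne x$, the first congruence has probability $2^{-n}$. Use it to
eliminate a coordinate of $a$ at which $x'$ and $x$ differ. The second congruence
then has coefficient vector $(y'-y)-\sigma(x'-x)$ for some $\sigma\in\{0,\pm1\}$.
This vector is zero for at most three choices of $y'$. Otherwise it has an entry
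$\pm1$ or $\pm2$, and the congruence holds with probability at most $2/M$. So the
pairs with $x'\ne x$ contribute at most $3+2\lambda$. Therefore
\[
\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac\lambda{4+3\lambda}\ge\frac17 .
\]
This proves (b).\done

\section{Discussion}

For exact Knapsack, adding joins to BT lowers the optimal number of states from
$2^{n-o(n)}$ to $(5/4)^{n+o(n)}$. In our two models with cancellation, at least one
half and two thirds of this exponent remain. In particular, further digits and
levels cannot bring the exponent of a split algorithm below $0.2146$. By
Theorem~\ref{split}(b), a lower bound above $0.228$ would have to charge for the
construction of the two lists.

Two questions remain open. The algorithm of Theorem~\ref{main}(b) may hold many
records in one state when subset sums coincide. Can $(5/4)^{n+o(n)}$ records suffice
on every instance? And what is the optimal exponent for signed join algorithms on
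random weights?

\end{document}
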